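# To Keep Trusting A Classifier: A Phase Transition For Trust Scores With Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A trust score decides which predictions a human should check, and it is natural to add the human's answers to the data from which the score is computed. We show that the trust score of Jiang, Kim, Guan and Gupta has a phase transition when this loop is run indefinitely. Suppose that examples scoring below $t$ are checked, the data has intrinsic dimension $d$, and the classifier errs with probability $q$ in some region. If $tq^{1/d}$ is below a constant, the expected number of checks there after $n$ examples is only $n^{\Theta(qt^d)}$, and almost every point has a neighborhood that is never checked. If $tq^{1/d}$ is above a second constant, one known error spreads the checks through the whole region, and their number grows linearly. On manifolds both threshold constants are absolute. Thus a small patch on which the classifier always fails is found if the classifier is unreliable around it, and can stay hidden forever otherwise. Without feedback there is no such transition.

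## 1 Introduction

Many deployed classifiers work alongside a person who reviews the doubtful cases. The *trust score* [1] offers a way to choose those cases. It divides the distance from an example to the nearest class other than the predicted one by its distance to the predicted class, with both distances measured to a set of labeled reference points.

Each review produces a new labeled point, in a place where the score was low. This paper asks what happens if those points are added to the reference set. Does the need for review die out? Does the system eventually find every region where the classifier is bad?

For an i.i.d. reference set the picture is simple. Near a point where the classifier errs with probability $q$, the score falls below $t$ with limiting probability $qt^d/(1-q+qt^d)$. This is smooth in $q$ and positive for every $q>0$. With feedback, the score chooses its own data. Each recorded error causes reviews nearby, at all scales, and these may record further errors.

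We show that this cascade has two phases, separated at an error rate of order $t^{-d}$. At low error rates it stays on a set of small fractal dimension, and we bound the growth exponent of the number of reviews from both sides. At high error rates it reaches everywhere. Both phases occur for every $t>1$. At $t=1$ on a circle we compute the exponent exactly, and the second phase is absent for all $q<1$. The results depend on the intrinsic dimension only.

We locate the transition up to a constant factor in $t$. We do not prove that it occurs at a single critical error rate.

## 2 Related Work

The guarantee of Jiang et al. [1] relates extreme trust scores to agreement with the Bayes classifier, for an i.i.d. reference set and under a margin condition. They propose referring low-scoring examples to an operator, but do not analyze reuse of the answers. Classical work on the reject option [2], including its nearest-neighbor version [3], also has no feedback.

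The closest work concerns nearest neighbors under selective sampling. Dasgupta [4] studies how to modify a querying rule so that the resulting classifier is consistent. We borrow from him the idea of adding random background queries. Joseph, Abu Bakr and Lugo [5] prove convergence for rules that query where neighbors disagree. Their labels are deterministic, and they leave noise and rates open. Kontorovich, Sabato and Urner [6] design a pool-based active learner. Bhattacharjee, So and Dasgupta [7] allow adaptively chosen inputs, with every label revealed. We analyze the unmodified threshold rule under noise. To our knowledge, neither a critical noise level nor the growth exponents below have been established for a rule of this kind.

That uncertainty sampling can overlook a region is known as the missed cluster effect [8]. Feedback has also been studied in predictive policing [9], and in model cascades with a blind region that is assumed fixed [10]. Here the process creates the blind region, and we determine when it does so.

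Our proofs use Whitney-type coverings and path counting, in the spirit of fractal percolation [11]. The exact exponent comes from the Malthusian martingale of fragmentation theory [12]. A related random geometry, in which every new point copies the label of its nearest predecessor, was studied by Aldous [13].

## 3 Algorithm: The Trust Score with Feedback

Let $(\mathcal X,\rho)$ be a locally compact separable metric space with closed balls $B(x,r)$. Examples $(X_n,Y_n)$ are i.i.d., with $X_n\sim\mu$ and labels in a finite set of size at least two. The classifier $h$ is fixed, and its error probability is
$$\eta(x):=\mathbb P(Y\ne h(x)\mid X=x).$$

**Definition 1** (Trust score [1]). Given a labeled reference set $S_n$, let
$$\xi_n(h,x):=\frac{\min\{\rho(x,x'):(x',y')\in S_n,\ y'\neq h(x)\}}{\min\{\rho(x,x'):(x',y')\in S_n,\ y'= h(x)\}}.$$
The score is $+\infty$ if the denominator vanishes.

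> **Algorithm 1: Trust score with feedback**
>
> Parameters: threshold $t\ge1$, audit probabilities $\pi_1,\pi_2,\ldots$
>
> Input: classifier $h$, and a finite set $S_0$ of distinct points containing every label.
>
> For $n=1,2,\ldots$:
> 1. *Flag* $X_n$ if $\xi_{n-1}(h,X_n)<t$. Independently, *audit* it with probability $\pi_n$.
> 2. If $X_n$ is flagged or audited, set $S_n:=S_{n-1}\cup\{(X_n,Y_n)\}$. Otherwise set $S_n:=S_{n-1}$.

Taking $\pi_n\equiv0$ gives pure feedback, and $\pi_n\equiv1$ gives the i.i.d. setting. We write $N_n(K)$ for the number of flagged examples in $K$ during the first $n$ rounds, and put $M_n:=|S_0|+\sum_{k\le n}\pi_k$.

**Remark 1.** The set $S_0$ may be the output of the density filter of [1], with any parameters. We do not rerun the filter as examples arrive.

## 4 Theoretical Analysis

We treat low and high error rates in turn, then the threshold $t=1$, and finally combine the results on manifolds. All proofs are in the Appendix. The following assumption is local: nothing is required of the classifier or the labels outside $U$.

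**Assumption 1** (Regular region). The set $U\subseteq\mathcal X$ is nonempty and open, and $h$ equals a constant $\ell$ on $U$. There are $d,\kappa\ge1$ and $a,r_0>0$ such that
$$a r^d\le\mu(B(x,r))\le\kappa a r^d\qquad\text{for all }x\in U,\ 0<r\le r_0.$$

We call a reference point *agreeing* if its label is $\ell$ and *opposing* otherwise. Their locations form the sets $A_n$ and $Z_n$. After round $n$, an example at $x\in U$ would be flagged exactly when $\rho(x,Z_n)<t\,\rho(x,A_n)$.

### 4.1 Analysis of Algorithm 1 at Low Error Rates

Our first result says that reviews become rare wherever the classifier is accurate enough.

**Theorem 1** (Trust freezes). *Suppose that Assumption 1 holds, that $\eta\le q$ on $U$, and that*
$$0<\gamma:=20\,\kappa d^2(12t)^d\,q\le\tfrac12 .$$
*For every compact $K\subseteq U$ there is a constant $C$, independent of $S_0$ and $(\pi_n)$, such that for all $n\ge 1$,*
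$$\mathbb E N_n(K)\le C\,M_n^{1-\gamma/d}\,n^{\gamma/d}.$$
*If there are no audits, then almost surely:*

1. *The accumulation points of the flagged examples in $U$ form a set of Hausdorff dimension at most $\gamma$.*
2. *For $\mu$-almost every $x\in U$, we have $\lim_n\xi_n(h,x)\ge t$, and $x$ has a neighborhood in which no example is ever flagged.*

**Corollary 1** (Blind spots). *In Theorem 1 without audits, the following holds for $\mu$-almost every $x\in U$. Change the conditional label distribution arbitrarily on $B(x,r)$, for instance so that $h$ is always wrong there. The probability that an example in $B(x,r)$ is ever flagged tends to $0$ as $r\to0$.*

The exponent has the right dependence on $q$ and $t$.

**Theorem 2** (Lower bound on the exponent). *Suppose that Assumption 1 holds, that $\eta\ge q$ on $U$ with $0<qt^d\le1$, and that $S_0$ has an opposing point $z\in U$. For every ball $K$ of positive radius centered at $z$ there is $c>0$ such that for all $n\ge1$,*
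$$\mathbb EN_n(K)\ge c\,n^{\theta}-1,\qquad \theta:=\frac{qt^d}{61\,\kappa\log(2\kappa4^d)} .$$

**Remark 2.** For a small constant error rate $q$ and no audits, the two theorems give $\mathbb EN_n(K)=n^{\Theta(qt^d)}$ near a known error. The implied constants depend only on $d$ and $\kappa$.

### 4.2 Analysis of Algorithm 1 at High Error Rates

We next show that noise makes the algorithm explore. The difficulty is that agreeing points can enclose a group of errors and stop it from spreading. We prove that such enclosures are short-lived.

**Theorem 3** (Distrust spreads). *Suppose that Assumption 1 holds, $U$ is path-connected, and $t>1$. Let $\varepsilon:=(1-1/t)/7$ and $H:=\kappa\varepsilon^{-d}$. Suppose that $\eta\ge q$ on $U$, where*
$$q\ge\min\Big\{160\,\kappa\Big(\frac{2}{\varepsilon t}\Big)^d\log H,\ \ 1-H^{-80}\Big\}.$$
*Suppose also that almost surely $Z_n\cap U\neq\emptyset$ for some $n$. Then:*

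1. *Almost surely, $\bigcup_nZ_n$ is dense in $U$.*
2. *If $\pi_n\to0$, then $\liminf_n\mathbb EN_n(U)/n>0$.*
3. *For every $x\in U$ that is not a point of $S_0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\xi_n(h,x)\ge t\big)\le H^{26}\,\frac{1-q}{q\,t^d}.$$

The last hypothesis holds if $S_0$ has one opposing point in $U$, in which case no audits are needed. It also holds if $\sum_n\pi_n=\infty$. Part 1 supplies this hypothesis for any overlapping region, so the theorem can be applied along a chain of small regions.

**Remark 3.** For fixed $\kappa$ and large $d$ and $t$, Theorem 1 applies up to $tq^{1/d}\approx1/12$, and Theorem 3 applies from $tq^{1/d}\approx14$. We have not optimized the constants. Theorem 3 uses only a lower bound on $\eta$, so it covers the patches of Corollary 1. Improving a classifier around its worst region can therefore prevent that region from being found.

### 4.3 Analysis of Algorithm 1 at Threshold One

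At $t=1$, an example is flagged when the nearest-neighbor classifier disagrees with $h$. The next result shows that Theorem 3 cannot be extended to this case for any $q<1$.

**Theorem 4** (Exact exponent). *Let $\mu$ be uniform on a circle with arc-length distance. Let $h$ be constant, $\eta\equiv q\in(0,1)$ and $t=1$, with no audits. The probability that $X_n$ is flagged is $\Theta(n^{\beta-1})$, where $\beta$ is the unique solution in $(\max\{0,2q-1\},1)$ of*
$$2^\beta(1+\beta-2q)^2=2q(1-q)+(1-2q)(1+\beta-2q).$$

For example, a classifier that is wrong half the time has $\beta\approx0.579$. Asymptotically, almost all of its predictions are trusted.

### 4.4 Analysis of Algorithm 1 on Manifolds

Our last result compares the score with and without feedback, for a general classifier.

**Theorem 5.** *Let $\mathcal X$ be a $d$-dimensional embedded $C^1$ submanifold of $\mathbb R^D$ without boundary, with the Euclidean distance. Let $\mu$ have a continuous positive density. Suppose that for $\mu$-almost every $x$, $h$ is constant near $x$ and $\eta$ is continuous at $x$. Let $t\ge2$ and*
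$$\lambda(x):=t^d\,\frac{\eta(x)}{1-\eta(x)}\in[0,\infty].$$

1. *If $\pi_n\equiv1$, then $\mathbb P(\xi_n(h,x)\ge t)\to1/(1+\lambda(x))$ for $\mu$-almost every $x$.*
2. *If $\pi_n\to0$ and $\sum_n\pi_n=\infty$, then for an absolute constant $C$,*
$$\mathbb EN_n\big(\{\lambda<C^{-d}\}\big)=o(n),$$
*and for $\mu$-almost every $x$,*
$$\limsup_n\mathbb P\big(\xi_n(h,x)\ge t\big)\le C^d/\lambda(x).$$

Feedback with rare audits thus removes the persistent flags in low-error regions. In high-error regions it retains the i.i.d. guarantee, up to a factor depending on $d$.

## Conclusion

Under feedback, the trust threshold $t$ acts as a threshold of order $t^{-d}$ on the classifier's local error rate. Below that level, reviews become rare and blind spots can be permanent unless audits are added. Above it, the classifier's own errors supply the exploration. It remains open whether there is a single critical rate, whether distrust can spread at $t=1$ for some $q<1$ in dimension two or more, and what happens if the density filter is rerun in each round.

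# Appendix

## A Supporting Results for Theorem 1 Proof

Fix $o\in U$ and $0<R\le r_0$ with $B(o,R)\subseteq U$. Let $\delta(x):=\max\{R-\rho(x,o),0\}$. For a finite set $Z$, define
$$D_Z(x):=\min\{\rho(x,Z),\,\delta(x)/2\},\qquad \Phi(Z):=\int_{\{\delta>0\}}D_Z^{\,\gamma-d}\,\delta^d\,d\mu .$$
Both $\delta$ and $D_Z$ are 1-Lipschitz. The potential $\Phi$ increases with $Z$, and $\Phi(\emptyset)\le2^dR^\gamma$. Write $D_n:=D_{Z_n}$ and $\Phi_n:=\Phi(Z_n)$.

Regard the points of $Z_0$ as inserted one at a time before round 1. When a point $y$ of either kind is inserted, let $Z$ be the opposing set just before the insertion. The *radius* and *weight* of $y$ are
$$r(y):=D_Z(y),\qquad w(y):=r(y)^\gamma\,\delta(y)^d .$$
Points of positive weight lie in $U$.

The first lemma bounds the effect of one new error.

**Lemma 1.** *Inserting an opposing point $z$ increases $\Phi$ by at most $2^{d+1}\kappa ad^2\,w(z)/\gamma$.*

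*Proof.* Let $r:=r(z)$. The function $D_Z$ changes only at points $x$ with $u:=\rho(x,z)<D_Z(x)$, and its new value there is $u$. For such $x$ we have $u<\delta(x)/2\le r_0$. Hence $\delta(x)<2\delta(z)$, and in particular $z\in U$. Also $D_Z(x)\le u+r$. The increase is therefore at most
$$(2\delta(z))^d\int_{B(z,r_0)}g(\rho(x,z))\,d\mu(x),\qquad g(u):=u^{\gamma-d}-(u+r)^{\gamma-d}.$$
Since $g$ is nonnegative and nonincreasing, Assumption 1 bounds the integral by $\kappa ad\int_0^\infty g(u)u^{d-1}du$. We use $g(u)\le u^{\gamma-d}$ for $u\le r$, and $g(u)\le d\,r\,u^{\gamma-d-1}$ for $u>r$. As $\gamma\le1/2$, this gives
$$\int_0^\infty g(u)u^{d-1}du\le r^\gamma\Big(\frac1\gamma+\frac d{1-\gamma}\Big)\le\frac{2d\,r^\gamma}{\gamma}.\qquad\square$$

The second lemma bounds the reviews that confirm the classifier.

**Lemma 2.** *Let $W_A$ be the total weight of the flagged agreeing examples up to round $n$. Then $W_A\le\frac52(6t)^d\,\Phi_n/a$.*

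*Proof.* To each such example $y$ of positive weight, attach the ball $B_y:=B(y,r(y)/(4t))$. Suppose that $y'$ is flagged after $y$. Since $y$ is by then an agreeing reference point, $\rho(y,y')>r(y')/t$. So $B_y$ and $B_{y'}$ can meet only if $r(y)>3r(y')$.

For $x\in B_y$ we have $D_n(x)\le\frac54r(y)$ and $\delta(x)\ge\frac78\delta(y)$. Since $d-\gamma\ge1/2$, summing a geometric series gives
$$\sum_{y:\,x\in B_y}r(y)^{\gamma-d}\le\frac{(\frac45D_n(x))^{\gamma-d}}{1-3^{-1/2}}\le\frac52\Big(\frac54\Big)^dD_n(x)^{\gamma-d}.$$
By Assumption 1,
$$w(y)\le\frac{1}{a}\Big(\frac87\cdot4t\Big)^d\int_{B_y}r(y)^{\gamma-d}\,\delta^d\,d\mu .$$
Sum over $y$ and use $\frac54\cdot\frac87\cdot4\le6$. $\square$

## B Proof of Theorem 1 and Corollary 1

*The potential.* Let $W_Z$ be the total weight of the flagged opposing examples up to round $n$. Let $W_0$ be the total weight of the other points of $Z_n$, which are initial or audited.

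Opposing points of radius greater than $s$ are more than $s$ apart. By Assumption 1, there are at most $(2/s)^d/a$ of them. So the $j$-th largest radius contributing to $W_0$ is at most $2(aj)^{-1/d}$. Summing over $j$ and applying Jensen's inequality gives $\mathbb EW_0\le C_1M_n^{1-\gamma/d}$.

Whether an example is flagged, and its weight, are determined before its label is read. Since $\eta\le q\le1/2$ on $U$, Lemma 2 gives
$$\mathbb EW_Z\le\frac q{1-q}\,\mathbb EW_A\le5q(6t)^d\,\mathbb E\Phi_n/a .$$
By Lemma 1, $\mathbb E\Phi_n$ is finite and
$$\mathbb E\Phi_n\le2^dR^\gamma+\frac{2^{d+1}\kappa ad^2}{\gamma}\,\mathbb EW_0+\frac{10\kappa d^2(12t)^dq}{\gamma}\,\mathbb E\Phi_n .$$
The last coefficient is $1/2$ by the choice of $\gamma$. Therefore
$$\mathbb E[\Phi_n+W_A+W_Z]\le C_2M_n^{1-\gamma/d}.\tag{1}$$

*The number of flags.* Let $K':=B(o,R/2)$, on which $\delta\ge R/2$, and let $s:=n^{-1/d}$. At most $(2/R)^ds^{-\gamma}(W_A+W_Z)$ flagged examples in $K'$ have radius greater than $s$. For each $k\le n$, the independence of $X_k$ from the past and Markov's inequality give
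$$\mathbb P\big(X_k\in K',\ D_{k-1}(X_k)\le s\big)\le(2/R)^ds^{d-\gamma}\,\mathbb E\Phi_n .$$
Summing over $k$ and using (1) proves the bound for $K'$. Finitely many such balls cover $K$.

*The limit without audits.* Now $M_n=|S_0|$. Let $D_\infty:=\lim_nD_n$. By (1) and monotone convergence, almost surely both $\int_{\{\delta>0\}} D_\infty^{\gamma-d}\delta^d\,d\mu$ and the total weight of all flagged examples are finite.

Let $F:=\{x\in K':D_\infty(x)=0\}$. A ball of radius $s\le R/4$ centered in $F$ contributes at least $as^\gamma(R/4)^d$ to the integral. Hence any disjoint family of such balls has $O(s^{-\gamma})$ members. So $F$ has Hausdorff dimension at most $\gamma$. Finiteness of the integral also gives $\mu(F)=0$.

Near a point of $K'\setminus F$, weights are bounded below, so only finitely many examples are flagged there. Countably many balls $K'$ cover $U$, which proves part 1. Since $\mu$ has no atoms in $U$, almost every $x\in U$ has a neighborhood with no flagged example at all.

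Let $A_\infty:=\bigcup_nA_n$ and $Z_\infty:=\bigcup_nZ_n$. Suppose that $\rho(x,Z_\infty)<t\rho(x,A_\infty)$ at such an $x$. Then for some $n_0$ we have $\rho(y,Z_{n_0})<t\rho(y,A_\infty)$ for all $y$ near $x$, so every later example near $x$ is flagged. This is a contradiction, because almost surely the stream visits every nonempty open subset of $U$ infinitely often. As $\rho(x,Z_\infty)>0$ almost everywhere, part 2 follows.

*Corollary 1.* By Fubini's theorem, $\mu$-almost every $x\in U$ almost surely has a neighborhood that is never flagged. So under the original labels, the probability of a flag in $B(x,r)$ tends to $0$ with $r$. The algorithm reads no new label from this ball before its first flag there. Changing those labels therefore leaves the probability unchanged. $\square$

## C Proof of Theorem 2

We find a branching process among the flagged errors. Let
$$L:=4(2\kappa)^{1/d},\qquad R_j:=R_0L^{-j},\qquad\nu_j:=\frac{t^d}{\kappa aR_j^d},\qquad n_j:=\lfloor\nu_j\rfloor .$$
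Choose $R_0\le r_0$ so small that $\nu_0\ge2$, and that $B(z,R_0)$ lies in $K\cap U$ and contains no other point of $S_0$. Since $L^d\ge8$, we have $n_j-n_{j-1}\ge\nu_j/2$ for $j\ge1$, and $\sum_{j\ge1}1/\nu_j\le1/2$.

Generate the labels using independent uniform variables $V_k$, so that $Y_k\ne h(X_k)$ exactly when $V_k\le\eta(X_k)$. Call round $k$ *special* if $V_k\le q$. Special examples in $U$ are opposing. Given the special rounds and their locations, the remaining locations are i.i.d. with law $\mu$.

Set $T_0:=\{z\}$. For $y\in T_{j-1}$, consider the first special example, if any, that arrives during rounds $(n_{j-1},n_j]$ in the annulus
$$B(y,R_j)\setminus B(y,4R_{j+1}).$$
Call it a child of $y$ born in generation $j$. Let $T_j$ consist of $T_{j-1}$ and these children.

By induction, the points of $T_{j-1}$ are more than $4R_j$ apart, so the children are distinct. All of them lie within $R_0/3$ of $z$. Each annulus has mass at least $aR_j^d/2$. So, given the past, each $y\in T_{j-1}$ has a child in generation $j$ with probability at least
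$$1-\exp\big(-qt^d/(4\kappa)\big)\ge qt^d/(8\kappa).$$

Take $y\in T_J$ with ancestry $z,y_1,\ldots,y_b=y$, born in generations $j_1<\cdots<j_b$. Suppose that for each $i$, no nonspecial example up to round $n_{j_i}$ falls in $B(y_i,R_{j_i}/t)$. Then this ball has no agreeing point when $y_i$ arrives, while the parent of $y_i$ is within distance $R_{j_i}$. By induction, every $y_i$ is flagged.

The $i$-th ball has mass at most $1/\nu_{j_i}$. Using $1-u\ge e^{-2u}$ on $[0,1/2]$, the probability of this event given the special examples is at least
$$\prod_{k\ge1}\Big(1-\sum_{i:\,n_{j_i}\ge k}\frac1{\nu_{j_i}}\Big)\ge e^{-2b}.$$

Write $b=b(y)$. In each generation, the expectation of $\sum_{y\in T_j}e^{-2b(y)}$ grows by a factor of at least $1+qt^d/(8e^2\kappa)$. Hence
$$\mathbb EN_{n_J}(K)\ge\big(1+qt^d/(60\kappa)\big)^J-1 .$$
The theorem follows from monotonicity in $n$, the bound $n_J\le\nu_0(2\kappa4^d)^J$, and $\log(1+u)\ge\frac{60}{61}u$ for $0\le u\le\frac1{60}$. $\square$

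## D Supporting Results for Theorem 3 Proof

In this section, $S_0$ has an opposing point in $U$, and $x\in U$ is not a point of $S_0$. We allow one example $(X_k,Y_k)$ to be fixed at an arbitrary value. All bounds hold uniformly in that value and in $k$, and also when no example is fixed.

Note that $\varepsilon\le1/7$ and $H\ge7^d\kappa$. Set
$$m:=1+\Big\lfloor\frac{(\varepsilon t/2)^d}{2\kappa}\Big\rfloor .$$
Either lower bound on $q$ in Theorem 3 implies
$$(1-q)^m\le H^{-80}.\tag{2}$$

Let $\Gamma\subseteq U$ be a path from $x$ to an opposing point of $S_0$. Choose $s_0\le\varepsilon r_0/4$ so that all points within $s_0$ of $\Gamma$ lie in $U$. Let $s_j:=s_0(1+\varepsilon)^{-j}$.

For each $j\ge0$, take a maximal subset of $\Gamma$ whose points are more than $\varepsilon s_j$ apart. Each point $c$ of this finite set defines a *site* $v$ of level $j$ and scale $s(v):=s_j$. Its inner and outer balls are
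$$I(v):=B(c,\varepsilon s_j),\qquad O(v):=B(c,s_j).$$
The inner balls of each level cover $\Gamma$. For each $j$, fix a site $v_j^x$ of level $j$ whose inner ball contains $x$.

**Definition 2.** A site $v$ with center $c$ and scale $s$ is:

- *active* at time $n$ if $(1+\varepsilon)s\le\rho(c,Z_n)\le(1+5\varepsilon)s$;
- *exposed* at time $n$ if it is active and $O(v)$ contains fewer than $m$ reference points;
- *bad* if at some time $O(v)$ contains at least $m$ reference points, all agreeing.

For an active site of scale $s$,
$$\varepsilon s\le\rho(y,Z_n)\le3s\qquad\text{for all }y\in O(v).\tag{3}$$

We first show that no site stays exposed for long.

**Lemma 3.** *Let $\tau(v)$ be the number of times $n\geq 0$ at which $v$ is exposed. Then*
$$\|\tau(v)\|_{L^4}\le\frac{8H}{q\,a\,s(v)^d}.$$

*Proof.* Let $v$ be exposed at time $n$, with scale $s$. If $y\in I(v)$ would not be flagged, there is an agreeing point within $(1+6\varepsilon)s/t\le2s/t$ of $y$. That point lies in $O(v)$, because $\varepsilon+(1+6\varepsilon)/t\le1$. So the unflagged part of $I(v)$ has mass at most
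$$(m-1)\kappa a(2s/t)^d\le a(\varepsilon s)^d/2 .$$
Unless the next example is the fixed one, it adds an opposing point to $I(v)$ with conditional probability at least $p_v:=qa(\varepsilon s)^d/2$. After that, $v$ is never active again.

Thus $\tau(v)$ is stochastically dominated by one plus a geometric variable of mean $1/p_v$. That variable has fourth moment at most $24/p_v^4$, so $\|\tau(v)\|_{L^4}\le4/p_v$. $\square$

**Lemma 4.** *Fix $b$ sites whose outer balls are disjoint and contain neither a point of $S_0$ nor the fixed example. They are all bad with probability at most $H^{-80b}$.*

*Proof.* Count a round if it supplies one of the first $m$ reference points in one of these balls. Whether a round is counted is known before its label is read. That label equals $\ell$ with conditional probability at most $1-q$. If all the sites are bad, then there are $bm$ counted rounds and all have label $\ell$. This has probability at most $(1-q)^{bm}$. Apply (2). $\square$

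A *chain* of length $i$ is a sequence of sites $v_0,\ldots,v_i$ with two properties. Consecutive sites have intersecting outer balls and scales within a factor $3/\varepsilon$. Nonconsecutive sites have disjoint outer balls.

**Lemma 5.** *At most $H^{7i}$ chains of length $i$ start at a given site.*

*Proof.* The number of levels available for the next site is at most
$$1+2\log(3/\varepsilon)/\log(1+\varepsilon)\le\varepsilon^{-3}.$$
At an available scale $s'$, place balls of radius $\varepsilon s'/2$ at the possible centers. They are disjoint and lie within $4s'/\varepsilon\le r_0$ of the current center. By Assumption 1, there are at most $\kappa(8/\varepsilon^2)^d\le H^4$ of them. Each step thus has at most $H^7$ choices. $\square$

The next lemma is deterministic. It links an unexplored neighborhood of $x$ to an exposed site.

**Lemma 6.** *Suppose that $\rho(x,Z_n)>r>0$. Then there is a chain $v_0,\ldots,v_i$ with $v_0,\ldots,v_{i-1}$ bad and $v_i$ exposed at time $n$. Moreover, $v_0$ either has level $0$ or equals $v_j^x$ for some $j$ with $s_j>r/2$.*

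*Proof.* Let $y\in\Gamma$ satisfy $0<\rho(y,Z_n)\le(1+2\varepsilon)s_0$. Take the least $j\ge0$ with $(1+2\varepsilon)s_j\le\rho(y,Z_n)$. Then $\rho(y,Z_n)\le(1+4\varepsilon)s_j$. So every site of level $j$ whose inner ball contains $y$ is active.

Follow $\Gamma$ from $x$ up to, but excluding, its first point in $Z_n$. If $\rho(\cdot,Z_n)$ takes the value $(1+2\varepsilon)s_0$ along the way, discard the part before the last time it does so. The preceding paragraph applies to every point of the remaining path. At its starting point it gives an active site $v_0$ of the stated form.

Join two active sites if their outer balls intersect. The remaining path is connected, is covered by the interiors of these balls, and approaches $Z_n$. So the component of $v_0$ contains sites of arbitrarily small scale. By (3) and the finiteness of $S_n$, active sites of small enough scale have no reference point in their outer ball. They are therefore exposed.

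Take a shortest path in this graph from $v_0$ to an exposed site. By minimality and (3), it is a chain. Its earlier sites are active but not exposed, so by (3) they are bad. $\square$

We can now show that opposing points approach $x$ at the rate $n^{-1/d}$.

**Lemma 7.** *There is $r_1>0$, independent of the fixed example and its round, such that for all $0<r\le r_1$ and $n\ge1$,*
$$\mathbb P\big(\rho(x,Z_n)\ge r\big)\le\Big(\frac{H^{25}}{q\,a\,n\,r^d}\Big)^2 .$$

*Proof.* Let $T(r):=\#\{n\ge0:\rho(x,Z_n)>r\}$. By Lemma 6,
$$T(r)\le\sum\mathbf 1\{v_0,\ldots,v_{i-1}\text{ are bad}\}\,\tau(v_i),\tag{4}$$
where the sum is over all chains with an allowed first site.

Fix $v_0$. Let $b_i:=|S_0|$ if some chain of length $i$ from $v_0$ has an outer ball meeting $S_0$, and $b_i:=0$ otherwise. Among $v_0,\ldots,v_{i-1}$, at least $i/2$ sites have disjoint outer balls. At most $1+b_i$ of these contain the fixed example or an initial point. By Lemma 4, the indicator in (4) has $L^4$ norm at most $H^{-10i+20+20b_i}$.

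Also $s(v_i)^{-d}\le H^{2i}s(v_0)^{-d}$. By Hölder's inequality and Lemmas 3 and 5, the terms of (4) starting at $v_0$ have total $L^2$ norm at most
$$\frac{8H^{21}}{q\,a\,s(v_0)^d}\sum_{i\ge0}H^{-i+20b_i}.$$

The series is always finite. For fixed $i$, the outer balls of chains of length $i$ from $v_j^x$ shrink to $x$ as $j\to\infty$, so eventually $b_i=0$. By dominated convergence, the series is at most $2$ for all but finitely many of the sites $v_j^x$. Moreover,
$$\sum_{j:\,s_j>r/2}s_j^{-d}\le\frac2\varepsilon\Big(\frac2r\Big)^d\le\frac{H^2}{r^d}.$$
There are finitely many sites of level $0$. Hence, for some $C_3$ independent of $r$ and of the fixed example,
$$\|T(r)\|_{L^2}\le C_3+\frac{16H^{23}}{qar^d}.$$
This is at most $H^{25}/(qar^d)$ for all small $r$.

Since $\rho(x,Z_n)$ is nonincreasing in $n$, the event $\rho(x,Z_n)>r$ implies $T(r)>n$. Markov's inequality for $T(r)^2$ gives the stated bound for this event. Taking limits from below in $r$ completes the proof. $\square$

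## E Proof of Theorem 3

First suppose that $S_0$ has an opposing point in $U$. Fix $x\in U$ outside $S_0$, and put $u_n:=H^{25}/(qan)$ and $\sigma_n:=(2u_n)^{1/d}$. Lemma 7 and monotonicity give
$$\rho(x,Z_n)\to0\ \text{ almost surely},\qquad\liminf_n\mathbb P\big(\rho(x,Z_n)\le \sigma_n\big)\ge\tfrac34 .\tag{5}$$

Decrease $r_1$ so that $r_1\le r_0$, and so that $B(x,r_1)$ lies in $U$ and misses $S_0$. If $\xi_n(h,x)\ge t$ and $\rho(x,Z_n)\le r_1$, then some $k\le n$ satisfies
$$Y_k=\ell,\qquad t\rho(x,X_k)\le\rho(x,Z_n)\le r_1 .$$
Condition on $(X_k,Y_k)$, apply Lemma 7, and sum over $k$. This gives
$$\mathbb P\big(\xi_n(h,x)\ge t\big)\le\frac{u_n^2}{r_1^{2d}}+n(1-q)\int_{B(x,r_1/t)}\min\Big\{1,\frac{u_n^2}{(t\rho(x,y))^{2d}}\Big\}\,d\mu(y).$$
By Assumption 1, the integral is at most
$$\kappa at^{-d}\int_0^\infty\min\{1,u_n^2/u^2\}\,du=2\kappa at^{-d}u_n .$$
Since $2\kappa\le H$, part 3 follows.

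In general, condition on the history up to the first round at which $Z_n$ meets $U$, and restart from there. Almost surely $x$ is not yet a reference point. The constants in (5) and in part 3 do not depend on the initial set or the audit probabilities. By Fatou's lemma, both statements therefore hold unconditionally.

Part 1 follows by applying (5) on a countable dense subset of $U$ that avoids $S_0$.

For part 2, take a ball $G$ such that a slightly larger concentric ball lies in $U$. For large $n$,
$$\kappa a\sigma_n^d\;\mathbb E|Z_n\cap U|\ge\int_G\mathbb P\big(\rho(x,Z_n)\le \sigma_n\big)\,d\mu(x).$$
By (5) and Fatou's lemma, $\liminf_n\mathbb E|Z_n\cap U|/n>0$. Finally, $\mathbb E|Z_n\cap U|\le\mathbb EN_n(U)+M_n$, and $M_n=o(n)$. $\square$

## F Proof of Theorem 4

Normalize the circle to length one and put $p:=1-q$. The left side of the equation for $\beta$ minus its right side equals $-2pq$ at $\max\{0,2q-1\}$, and equals $6p^2$ at $1$. So a solution exists in the stated interval. Uniqueness will follow because the rate holds for any such solution. Set $f:=2p/(1+\beta-2q)>0$.

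The reference points cut the circle into arcs of types $ZZ$, $ZA$ and $AA$, according to their endpoints. All of a $ZZ$ arc is flagged, as is the half of a $ZA$ arc next to its opposing end. No point of an $AA$ arc is flagged. Call the first two types *live*, and let
$$m_s(n):=\mathbb E\sum_{J\text{ live at time }n}|J|^s .$$
The probability of a flag in round $n+1$ lies between $m_1(n)/2$ and $m_1(n)$.

*A martingale.* Give the three types the values $f|J|^\beta$, $|J|^\beta$ and $0$. The expected total value is preserved when a $ZZ$ or a $ZA$ arc splits, provided that, respectively,
$$f=\frac{2qf+2p}{1+\beta},\qquad 1=\frac{qf\,2^{-\beta}+q(2-2^{-\beta})+p\,2^{-\beta}}{1+\beta}.$$
These are the definition of $f$ and the equation for $\beta$. Hence $m_\beta(n)=\Theta(1)$.

*Upper bound.* Now give the types the values $|J|$, $(1-p/2)|J|$ and $0$. Let $u_n$ be the expected total, so that $m_1(n)/2\le u_n\le m_1(n)$.

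Splitting a $ZZ$ arc changes the total by $-p^2|J|/2$ in expectation. Splitting a $ZA$ arc changes it by at most $p|J|/8-3p|J|/8$ in expectation. These splits have probabilities $|J|$ and $|J|/2$, so
$$u_{n+1}\le u_n-\tfrac{p^2}{8}\,m_2(n).$$
Hölder's inequality gives $m_1^{2-\beta}\le m_\beta\,m_2^{1-\beta}$. Hence $u_{n+1}\le u_n-c\,u_n^{1+1/(1-\beta)}$ for some $c>0$. By convexity, $u_n^{-1/(1-\beta)}$ grows by at least a positive constant in each round. Thus $m_1(n)=O(n^{\beta-1})$.

*Lower bound.* Each flag adds one arc, so the upper bound gives $m_0(n)=O(n^\beta)$. Hölder's inequality in the form $m_\beta\le m_0^{1-\beta}m_1^\beta$ now gives $m_1(n)=\Omega(n^{\beta-1})$. $\square$

## G Proof of Theorem 5

Let $f$ be the density and $v_d$ the volume of the unit ball in $\mathbb R^d$. Call $x$ *typical* if it is not a point of $S_0$, $h$ is constant near $x$, and $\eta$ is continuous at $x$. Almost every point is typical.

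Writing the manifold locally as a $C^1$ graph over its tangent space shows that $\mu(B(y,r))/(v_dr^d)\to f(x)$ as $(y,r)\to(x,0)$. So a typical point has arbitrarily small path-connected neighborhoods satisfying Assumption 1 with $\kappa=2$.

For part 1, let $x$ be typical and $u,u'\ge0$. Independence of the examples gives
$$\mathbb P\Big(nv_df(x)\rho(x,Z_n)^d>u,\ \ nv_df(x)\rho(x,A_n)^d>u'\Big)\to e^{-\eta(x)u-(1-\eta(x))u'} .$$
The limits are independent exponential variables, where rate zero means the value $+\infty$. The first is at least $t^d$ times the second with probability $1/(1+\lambda(x))$.

For the first claim of part 2, take $C\ge960$. A typical point with $\lambda(x)<C^{-d}$ has a neighborhood on which Theorem 1 applies with $q=(Ct)^{-d}$. Finitely many compact subsets of such neighborhoods cover $\{\lambda<C^{-d}\}$ up to arbitrarily small mass. Since $M_n=o(n)$, each receives $o(n)$ flags in expectation.

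The second claim is trivial unless $\lambda(x)>C^d$. In that case, take any $q<\eta(x)$ with $t^dq/(1-q)>C^d$, and a neighborhood of the typical point $x$ on which $\eta\ge q$. Here $\varepsilon\ge1/14$ and $H\le28^d$. Either $1-q\le H^{-80}$, or
$$qt^d\ge C^dH^{-80}\ge160\,\kappa(2/\varepsilon)^d\log H$$
for a sufficiently large absolute constant $C$. Since $\sum_n\pi_n=\infty$, an audit almost surely places an opposing point in the neighborhood. So Theorem 3 applies. Increasing $C$ if necessary, we have $H^{26}\le C^d$, and letting $q\uparrow\eta(x)$ completes the proof. $\square$
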